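\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\uQ}{\underline{\mathcal{Q}}}
\newcommand{\Cut}{\mathcal{C}}
\newcommand{\bd}{\bar\delta}
\newcommand{\be}{\bar\varepsilon}

\begin{document}

\title[A counting proof of the convergence of inexact SDDP]{A counting proof of the convergence of inexact Stochastic Dual Dynamic Programming for linear optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Guigues' convergence theorem for ISDDP-LP, the variant of Stochastic Dual Dynamic Programming for linear programs whose subproblems are solved with bounded errors. The method can produce only finitely many distinct cuts, and it produces a new one whenever it samples a node where a one-step Bellman inequality is violated. Hence the expected number of violations is finite, and the theorem can be read off one chain of inequalities. No Lipschitz estimate, extraction of subsequences, or law of large numbers is needed. The bounds, originally stated in the limit, turn out to hold at all but finitely many iterations. We also derive finite convergence for vanishing errors and the corresponding deterministic results.
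\end{abstract}

\maketitle

\section{Introduction}

Stochastic Dual Dynamic Programming (SDDP, see \cite{pereira}) solves multistage stochastic programs by building cuts for the cost-to-go functions along randomly sampled scenarios. Its convergence was studied for linear programs in \cite{linowsky,philpott,shapiro}, for convex programs in \cite{girardeau}, and for binary states in \cite{zou}; complexity bounds are given in \cite{lan,forcier,leclere}. Cuts obtained from suboptimal dual solutions were considered for two-stage problems in \cite{zakeri}. For linear programs with $T$ stages, Guigues \cite{guigues} (see also \cite{guigues2}) introduced ISDDP-LP, which allows errors in both the forward and backward passes. His main result \cite[Theorem 4.1]{guigues} assumes that these errors are at most $\bd$ and $\be$, respectively. It bounds the limiting errors of the approximate cost-to-go function and of the decisions by $(\bd+\be)(T-t+1)$ at every node of stage $t-1$, and the limiting error of the lower bound by $\bd T+\be(T-1)$.

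The two closest proofs of bounds of this kind proceed as follows.
\begin{itemize}
\item[(i)] The proof in \cite{guigues} adapts \cite{girardeau}. From the finiteness of the set of cuts it deduces a uniform Lipschitz bound. A compactness lemma then compares the approximations of two consecutive iterations. Finally, the Strong Law of Large Numbers, applied along a random subsequence, transfers the estimate from the iterations which visit a node to all iterations.
\item[(ii)] Lecl\`ere \cite{leclere} writes the gap at the root as an expected sum of Bellman residuals. For uniformly Lipschitz cuts, each residual in excess of the error raises a bounded potential (an integral of the approximations, or their sum over a finite set) by an amount which he estimates. This gives complexity bounds for a much wider class of methods, and the limiting bound at the root \cite[Corollary 3.6(c)]{leclere}.
\end{itemize}
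Both arguments control \emph{how much} a cut improves the approximation. Our purpose is to show that for ISDDP-LP it is enough to know that the cut is \emph{new}. The finiteness of the set of cuts, which in (i) only serves to bound their slopes, then replaces the remaining analysis. We obtain three results.
\begin{itemize}
\item[(A)] All the bounds of \cite[Theorem 4.1]{guigues} hold, with the same constants, at every node and for all but finitely many iterations, almost surely (Theorem \ref{thm:bounded}). The only probabilistic step is to take the expectation of a count (Lemma \ref{lem:count}).
\item[(B)] If the errors tend to zero, the policy is almost surely optimal from some iteration on (Theorem \ref{thm:vanishing}). This is \cite[Theorem 4.2]{guigues}, proved here without appealing to the convergence of exact SDDP.
\item[(C)] The deterministic results of \cite{guigues} follow as a special case, with $\bd T+\be(T-1)$ in place of $(\bd+\be)T(T+1)/2$ for the upper bounds (Theorem \ref{thm:det}). In the limit, this smaller constant is already given by \cite{leclere}.
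\end{itemize}

The ingredients have a history. The finiteness of the set of cuts is \cite[Lemma 1]{philpott}, and it was noted for inexact cuts in \cite{guigues}. Playing a finite stock of cuts against the positive probability of each scenario is how finite convergence of exact methods is shown in \cite{philpott,shapiro,zou}. Summing one-step residuals along the current policy, and bounding the expected number of bad iterations, comes from \cite{efroni} and was brought to SDDP in \cite{leclere}. Our contribution is to combine these ideas node by node, charging each sampled violation of the one-step inequality to a new cut. From the literature we use only linear programming duality and the fact that a polyhedron has finitely many extreme points.

Section \ref{sec:lp} describes the cuts that one linear program can supply. Section \ref{sec:sddp} recalls ISDDP-LP and proves (A) and (B), and Section \ref{sec:ddp} deals with (C).

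\section{Counting inexact cuts for the value function of a linear program}\label{sec:lp}

Given matrices and vectors $\xi=(A,B,b,c)$, put $X(x,\xi)=\{y\in\mathbb{R}^d: Ay+Bx=b,\ y\ge 0\}$. For a nonempty finite set $S$ of affine functions $\ell(y)=\theta_\ell+\beta_\ell^\top y$, consider the linear program
\begin{equation}\label{primal}
v(x,\xi,S)=\min_{y,f}\big\{c^\top y+f \;:\; y\in X(x,\xi),\ f\ge \ell(y)\mbox{ for all }\ell\in S\big\}.
\end{equation}
If $X(x,\xi)$ is nonempty and bounded, this value is finite. By duality, it is the maximum of
\begin{equation}\label{dualobj}
\Cut_{\lambda,\mu}(x)=\lambda^\top(b-Bx)+\sum_{\ell\in S}\mu_\ell\theta_\ell
\end{equation}
over the polyhedron
$$
D(\xi,S)=\Big\{(\lambda,\mu)\;:\; A^\top\lambda-\sum_{\ell\in S}\mu_\ell\beta_\ell\le c,\ \sum_{\ell\in S}\mu_\ell=1,\ \mu\ge 0\Big\}.
$$
By a basic feasible solution we mean an extreme point of the feasible set.

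\begin{prop}\label{prop:lp}
There is a finite set $E(\xi,S)$ of affine functions, depending only on $\xi$ and $S$, with the following property. If $X(\bar x,\xi)$ is nonempty and bounded and $(\lambda,\mu)$ is an $\varepsilon$-optimal basic feasible solution of the dual of \eqref{primal} for $x=\bar x$, then
$$
\Cut_{\lambda,\mu}\in E(\xi,S),\qquad \Cut_{\lambda,\mu}\le v(\cdot,\xi,S),\qquad v(\bar x,\xi,S)\le \Cut_{\lambda,\mu}(\bar x)+\varepsilon .
$$
\end{prop}
\begin{proof}
The polyhedron $D(\xi,S)$ does not depend on $\bar x$ and has finitely many extreme points. Let $E(\xi,S)$ consist of the corresponding functions \eqref{dualobj}. The two inequalities express weak duality and $\varepsilon$-optimality.
\end{proof}

Nothing changes if some constraints $f\ge\ell(y)$ are passed to the solver several times. At an extreme point of the resulting dual, at most one copy of each constraint has a positive multiplier, since otherwise weight could be moved between two copies in either direction. Discarding the superfluous copies leaves an extreme point of $D(\xi,S)$ and the same function \eqref{dualobj}.

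\section{Counting inexact cuts in SDDP for linear programs}\label{sec:sddp}

\subsection{Problem, assumptions, and algorithm}

The setting is that of \cite[Section 4]{guigues}. An initial state $x_0$ and data $\xi_t=(A_t,B_t,b_t,c_t)$, $t=1,\ldots,T$, are given. The optimal value is $\Q_1(x_0)$, where $\Q_{T+1}\equiv 0$ and
\begin{equation}\label{dp}
\Q_t(x)=\mathbb{E}\Big[\inf\big\{c_t^\top y+\Q_{t+1}(y)\;:\;y\in X(x,\xi_t)\big\}\Big],\qquad t=1,\ldots,T.
\end{equation}
Two conditions are imposed on the data.
\begin{itemize}
\item[(H1-S)] The $\xi_t$ are independent, and $\xi_t$ takes finitely many values $\xi_{t1},\ldots,\xi_{tM_t}$, with probabilities $p_{tj}>0$. The first stage is deterministic: $M_1=1$.
\item[(H2-S)] Let $R_0=\{x_0\}$ and, for $t=1,\ldots,T$, let $R_t$ be the union of the sets $X(x,\xi_{tj})$ over $x\in R_{t-1}$ and $j\le M_t$. Each of these sets $X(x,\xi_{tj})$ is nonempty and bounded.
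\end{itemize}
Inequalities between functions of index $t$ are understood on the set $R_{t-1}$ of reachable states.

The scenario tree has a root $n_0$ at stage $0$, whose only child is $n_1$. For $t\le T$, a node $n$ of stage $t-1$ has one child for each value of $\xi_t$, and $C(n)$ denotes the set of its children (empty for a leaf). A child $m$ carries that value $\xi_m$, its cost vector $c_m$, and its probability $p_m$. We write $\pi_n>0$ for the probability that a scenario passes through $n$.

After $k$ iterations, the method holds sets of cuts $S_t^k=\{\Cut_t^0,\ldots,\Cut_t^k\}$, $t=2,\ldots,T+1$. They define
$$
\Q_t^k=\max_{0\le i\le k}\Cut_t^i\quad(2\le t\le T+1),\qquad\quad \uQ_t^k(x)=\sum_{j=1}^{M_t}p_{tj}\,v(x,\xi_{tj},S_{t+1}^k)\quad(1\le t\le T).
$$
Thus $\uQ_t^k$ is the right-hand side of \eqref{dp} with $\Q_{t+1}^k$ in place of $\Q_{t+1}$, and $\uQ_1^k(x_0)$ is the current lower bound on the optimal value. The errors $\delta_t^k,\varepsilon_t^k\ge0$ below may be random.

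\medskip
\noindent\textbf{ISDDP-LP, Step 1: Initialization.} Fix affine functions $\Cut_t^0\le\Q_t$ for $t=2,\ldots,T$, let $\Cut_{T+1}^k\equiv0$ for all $k\ge 0$, and start with $k=1$.

\medskip
\noindent\textbf{ISDDP-LP, Step 2: Forward pass.} The policy $x^k=(x_n^k)_n$ is defined from the root down, with $x_{n_0}^k=x_0$. For $n$ of stage $t-1$ and $m\in C(n)$, the decision $x_m^k$ is the $y$-part of a $\delta_t^k$-optimal basic feasible solution of \eqref{primal} with data $(x_n^k,\xi_m,S_{t+1}^{k-1})$. In particular,
\begin{equation}\label{forward}
x_m^k\in X(x_n^k,\xi_m),\qquad c_m^\top x_m^k+\Q_{t+1}^{k-1}(x_m^k)\le v(x_n^k,\xi_m,S_{t+1}^{k-1})+\delta_t^k .
\end{equation}
A scenario $\xi^k$ is then drawn, and the trial point $\bar x_t^k$ is the decision at its node of stage $t$. Only these $T$ decisions have to be computed.

\medskip
\noindent\textbf{ISDDP-LP, Step 3: Backward pass.} For $t=T,\ldots,2$ in turn, and for each $j\le M_t$, find an $\varepsilon_t^k$-optimal basic feasible solution of the dual of \eqref{primal} with data $(\bar x_{t-1}^k,\xi_{tj},S_{t+1}^k)$. Call $\Cut_{tj}^k$ the associated function \eqref{dualobj}, and add the cut $\Cut_t^k=\sum_j p_{tj}\Cut_{tj}^k$.

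\medskip
\noindent\textbf{ISDDP-LP, Step 4.} Increase $k$ by one and repeat from Step 2.

\medskip
The last assumption concerns sampling.
\begin{itemize}
\item[(H3-S)] Each $\xi^k$ has the distribution of $(\xi_1,\ldots,\xi_T)$ and is independent of all that precedes it, that is, of iterations $1,\ldots,k-1$ together with the policy $x^k$.
\end{itemize}

\begin{rem}[Conventions]
In \cite{guigues} the scenarios are i.i.d.\ and $x^k$ is the simulation of the policy available at the end of iteration $k-1$. Step 2 and (H3-S) spell out what the proof there uses: the trial points are decisions of that policy, which does not depend on the new scenario. Basic solutions in Step 2 include the extreme points $y$ of $X(x_n^k,\xi_m)$, with $f=\Q_{t+1}^{k-1}(y)$; for bounded errors we use only \eqref{forward}, so they need not be basic at all. We keep the initial cuts $\Cut_t^0$. If they are dropped in the first backward pass, the arguments below apply from $k=2$ on.
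\end{rem}

\begin{lemma}\label{lem:cuts}
Under (H1-S) and (H2-S), the cuts have the following properties.
\begin{itemize}
\item[(a)] $\Q_t^{k-1}\le\Q_t^k\le\Q_t$ for $2\le t\le T+1$, and $\uQ_t^{k-1}\le\uQ_t^k\le\Q_t$ for $1\le t\le T$.
\item[(b)] $\uQ_t^k(\bar x_{t-1}^k)\le\Cut_t^k(\bar x_{t-1}^k)+\varepsilon_t^k$ for $2\le t\le T$.
\item[(c)] For each $t$, all the cuts $\Cut_t^k$, $k\ge0$, belong to a nonrandom finite set $\mathcal{A}_t$.
\end{itemize}
\end{lemma}
\begin{proof}
Averaging the inequalities of Proposition \ref{prop:lp} over $j$ gives (b) and $\Cut_t^k\le\uQ_t^k$. Monotonicity in $k$ holds because cuts are only added. Since $\Q_{t+1}^k\le\Q_{t+1}$ implies $\uQ_t^k\le\Q_t$, the rest of (a) follows by backward induction on $t$. For (c), take $\mathcal{A}_{T+1}=\{0\}$, and let $\mathcal{A}_t$ consist of $\Cut_t^0$ and the finitely many functions $\sum_j p_{tj}e_j$ with $e_j\in E(\xi_{tj},S)$ and $\emptyset\ne S\subseteq\mathcal{A}_{t+1}$.
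\end{proof}

\subsection{Convergence analysis}

Let $n$ be a node of stage $t-1$, where $2\le t\le T$. The proof rests on the one-step inequality
\begin{equation}\label{onestep}
\sum_{m\in C(n)}p_m\Big[c_m^\top x_m^k+\Q_{t+1}^{k-1}(x_m^k)\Big]\le\Q_t^{k-1}(x_n^k)+\bd+\be .
\end{equation}
Whether it holds is settled before $\xi^k$ is drawn.

\begin{lemma}\label{lem:count}
Let (H1-S), (H2-S), (H3-S) hold, and let $\delta_t^k\le\bd$ and $\varepsilon_t^k\le\be$ for all $t,k$, where $\bd,\be$ are constants. Then the expected number of iterations $k$ at which \eqref{onestep} fails at $n$ is at most $|\mathcal{A}_t|/\pi_n$.
\end{lemma}
\begin{proof}
Let $F_k$ be the event that \eqref{onestep} fails, and $V_k$ the event that $\xi^k$ visits $n$. On $V_k$ we have $\bar x_{t-1}^k=x_n^k$. Hence, by \eqref{forward} and Lemma \ref{lem:cuts}(a),(b), the left-hand side of \eqref{onestep} is at most
$$
\uQ_t^{k-1}(x_n^k)+\bd\;\le\;\uQ_t^{k}(x_n^k)+\bd\;\le\;\Cut_t^k(x_n^k)+\bd+\be .
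$$
On $F_k\cap V_k$ this forces $\Cut_t^k(x_n^k)>\Q_t^{k-1}(x_n^k)$, so $\Cut_t^k$ differs from all earlier cuts of stage $t$. By Lemma \ref{lem:cuts}(c), this happens at most $|\mathcal{A}_t|$ times. Since $F_k$ and $V_k$ are independent by (H3-S),
\[
\pi_n\sum_{k\ge1}\mathbb{P}(F_k)=\sum_{k\ge1}\mathbb{P}(F_k\cap V_k)\le|\mathcal{A}_t| .\qedhere
\]
\end{proof}

For a node $n$ of stage $t-1$, put
$$
U_n^k=\sum_{m\in C(n)}p_m\Big[c_m^\top x_m^k+\Q_{t+1}(x_m^k)\Big],\qquad J_n^k=\sum_{m\in C(n)}p_m\Big[c_m^\top x_m^k+J_m^k\Big],
$$
both being zero at the leaves. The $U_n^k$ are the upper bounds considered in \cite{guigues}, and $J_n^k$ is the expected cost of the policy $x^k$ after node $n$.

\begin{thm}[ISDDP-LP with bounded errors]\label{thm:bounded}
Let (H1-S), (H2-S), (H3-S) hold, and let $\delta_t^k\le\bd$ and $\varepsilon_t^k\le\be$ for all $t,k$. Almost surely, for all sufficiently large $k$:
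\begin{itemize}
\item[(i)] for $t=2,\ldots,T+1$ and every node $n$ of stage $t-1$,
$$0\le\Q_t(x_n^k)-\Q_t^k(x_n^k)\le(\bd+\be)(T-t+1);$$
\item[(ii)] for $t=2,\ldots,T$ and every node $n$ of stage $t-1$,
$$0\le U_n^k-\Q_t(x_n^k)\le(\bd+\be)(T-t+1);$$
\item[(iii)] the lower bound and the expected cost of the policy satisfy
$$\uQ_1^{k-1}(x_0)\le\Q_1(x_0)\le J_{n_0}^k\le\uQ_1^{k-1}(x_0)+\bd T+\be(T-1).$$
\end{itemize}
\end{thm}
\begin{proof}
The tree is finite, so by Lemma \ref{lem:count}, almost surely \eqref{onestep} holds at all nodes of stages $1,\ldots,T-1$ for all large $k$. Fix such a $k$. We claim that, for $t=2,\ldots,T+1$ and $n$ of stage $t-1$,
\begin{equation}\label{chain}
\Q_t^{k-1}(x_n^k)\le\Q_t^k(x_n^k)\le\Q_t(x_n^k)\le U_n^k\le J_n^k\le\Q_t^{k-1}(x_n^k)+(\bd+\be)(T-t+1).
\end{equation}
At a leaf every term is zero. Let $t\le T$ and suppose that \eqref{chain} holds at the children $m$ of $n$. The first two inequalities are Lemma \ref{lem:cuts}(a). The third holds because the $x_m^k$ are feasible in \eqref{dp}, and the fourth because $\Q_{t+1}(x_m^k)\le J_m^k$. For the last one, insert $J_m^k\le\Q_{t+1}^{k-1}(x_m^k)+(\bd+\be)(T-t)$ in the definition of $J_n^k$ and apply \eqref{onestep}. This proves \eqref{chain}, which contains (i) and (ii).

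The first inequality of (iii) is again Lemma \ref{lem:cuts}(a). For the others, \eqref{chain} at $n_1$ and \eqref{forward} give
\begin{align*}
\Q_1(x_0)\le U_{n_0}^k\le J_{n_0}^k&\le c_1^\top x_{n_1}^k+\Q_2^{k-1}(x_{n_1}^k)+(\bd+\be)(T-1)\\
&\le\uQ_1^{k-1}(x_0)+\bd+(\bd+\be)(T-1).\qedhere
\end{align*}
\end{proof}

Taking limits inferior and superior in (i), (ii), and (iii) gives the three assertions of \cite[Theorem 4.1]{guigues}. The same count also handles errors that tend to zero.

\begin{thm}[ISDDP-LP with vanishing errors]\label{thm:vanishing}
Let (H1-S), (H2-S), (H3-S) hold, and suppose that $\delta_t^k\to0$ and $\varepsilon_t^k\to0$ almost surely, for every $t$. Almost surely, for all sufficiently large $k$, the lower bound is exact and the policy $x^k$ is optimal:
$$
\uQ_1^{k-1}(x_0)=\Q_1(x_0)=J_{n_0}^k .
$$
\end{thm}
\begin{proof}
We show that the nonnegative gap $g^k=J_{n_0}^k-\uQ_1^{k-1}(x_0)$ tends to zero and takes finitely many values.

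Fix $\eta>0$, set $\bd=\be=\eta$, and define $F_k,V_k$ at a node $n$ as in Lemma \ref{lem:count}. For $k\ge r\ge1$, let $G_{r,k}$ be the event that no error of iterations $r,\ldots,k-1$ exceeds $\eta$. Then $F_k\cap G_{r,k}$ is independent of $V_k$. If all three events occur, either $\Cut_t^k$ is new, or $k$ is the first iteration from $r$ on with an error above $\eta$. Therefore
$$
\pi_n\sum_{k\ge r}\mathbb{P}(F_k\cap G_{r,k})\le|\mathcal{A}_t|+1\qquad\mbox{for every }r.
$$
Almost surely there is an $r$ for which all the $G_{r,k}$ occur, so only finitely many $F_k$ occur. The proof of Theorem \ref{thm:bounded} now gives $g^k\le(2T-1)\eta$ for all large $k$. Taking $\eta=1,\frac12,\frac13,\ldots$ shows that $g^k\to0$ almost surely.

By Lemma \ref{lem:cuts}(c), there are finitely many possible sets $S_{t+1}^{k-1}$. Given this set and $x_n^k$, the decision $x_m^k$ at a child $m$ comes from one of the finitely many extreme points of the feasible set of \eqref{primal}. By induction from the root, there are finitely many possible policies $x^k$, and hence finitely many possible values of $g^k$. Thus $g^k=0$ for all large $k$. Since $\Q_1(x_0)$ lies between $\uQ_1^{k-1}(x_0)$ and $J_{n_0}^k$, the theorem follows.
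\end{proof}

\section{Counting inexact cuts in DDP for linear programs}\label{sec:ddp}

When $M_t=1$ for all $t$, the tree is a path and the method is IDDP-LP, the inexact Dual Dynamic Programming (DDP) algorithm of \cite[Section 3]{guigues}. Assumptions (H1-S) and (H3-S) then hold automatically, and (H2-S) is Assumption (H1-D) of that paper. The next statement implies \cite[Theorems 3.2 and 3.3]{guigues}.

\begin{thm}[IDDP-LP with bounded or vanishing errors]\label{thm:det}
Let $M_t=1$ for all $t$ and let (H2-S) hold. If $\delta_t^k\le\bd$ and $\varepsilon_t^k\le\be$ for all $t,k$, then all iterations $k$, with at most $\sum_{t=2}^T|\mathcal{A}_t|$ exceptions, satisfy
$$
0\le\Q_t(\bar x_{t-1}^k)-\Q_t^k(\bar x_{t-1}^k)\le(\bd+\be)(T-t+1),\qquad t=2,\ldots,T+1,
$$
and
$$
\uQ_1^{k-1}(x_0)\le\Q_1(x_0)\le\sum_{t=1}^Tc_t^\top\bar x_t^k\le\uQ_1^{k-1}(x_0)+\bd T+\be(T-1).
$$
If the errors tend to zero, then $(\bar x_1^k,\ldots,\bar x_T^k)$ is optimal for all sufficiently large $k$.
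\end{thm}
\begin{proof}
Every node is visited at every iteration, so by the proof of Lemma \ref{lem:count}, inequality \eqref{onestep} fails at most $|\mathcal{A}_t|$ times at the node of stage $t-1$. At each iteration with no failure, the proof of Theorem \ref{thm:bounded} applies, with $J_{n_0}^k=\sum_tc_t^\top\bar x_t^k$. The last assertion is a special case of Theorem \ref{thm:vanishing}.
\end{proof}

\section{Conclusion}

The convergence theorems for ISDDP-LP and IDDP-LP follow from one observation: each sampled violation of \eqref{onestep} uses up one of finitely many cuts. The error bounds are therefore reached after finitely many iterations, at all nodes at once.

The argument relies on the dual solutions being basic, as the definition of these methods requires. The bound $|\mathcal{A}_t|/\pi_n$ is in general very large and is not meant as a complexity estimate. For rates of convergence, and for nonlinear problems, quantitative arguments such as those of \cite{forcier,leclere} remain the appropriate tool.

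\begin{thebibliography}{99}

\bibitem{efroni} Y. Efroni, N. Merlis, M. Ghavamzadeh, and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem{forcier} M. Forcier and V. Lecl\`ere. Trajectory following dynamic programming algorithms without finite support assumptions. \emph{Journal of Convex Analysis}, 30:951--999, 2023.

\bibitem{girardeau} P. Girardeau, V. Lecl\`ere, and A. B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. \emph{Mathematics of Operations Research}, 40:130--145, 2015.

\bibitem{guigues} V. Guigues. Inexact cuts in Deterministic and Stochastic Dual Dynamic Programming applied to linear optimization problems. arXiv:1801.04243, 2018.

\bibitem{guigues2} V. Guigues. Inexact cuts in Stochastic Dual Dynamic Programming. \emph{SIAM Journal on Optimization}, 30:407--438, 2020. arXiv:1809.02007.

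\bibitem{lan} G. Lan. Complexity of stochastic dual dynamic programming. \emph{Mathematical Programming}, 191, 2022. arXiv:1912.07702.

\bibitem{leclere} V. Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

\bibitem{linowsky} K. Linowsky and A. B. Philpott. On the convergence of sampling-based decomposition algorithms for multistage stochastic programs. \emph{Journal of Optimization Theory and Applications}, 125:349--366, 2005.

\bibitem{pereira} M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Mathematical Programming}, 52:359--375, 1991.

\bibitem{philpott} A. B. Philpott and Z. Guan. On the convergence of stochastic dual dynamic programming and related methods. \emph{Operations Research Letters}, 36:450--455, 2008.

\bibitem{shapiro} A. Shapiro. Analysis of stochastic dual dynamic programming method. \emph{European Journal of Operational Research}, 209:63--72, 2011.

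\bibitem{zakeri} G. Zakeri, A. B. Philpott, and D. M. Ryan. Inexact cuts in Benders decomposition. \emph{SIAM Journal on Optimization}, 10:643--657, 2000.

\bibitem{zou} J. Zou, S. Ahmed, and X. A. Sun. Stochastic dual dynamic integer programming. \emph{Mathematical Programming}, 175:461--502, 2019.

\end{thebibliography}

\end{document}
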